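# Approximating Causal Maps by Lipschitz Recurrent Networks: Optimal Gain from the Entropy of the Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers fitting input–output sequences by a causal model with a small Lipschitz constant, or gain. The data are assumed to be 1-Lipschitz on every prefix. The outputs are assumed to lie in the unit ball and to be covered by $n$ balls of radius $\varepsilon/4$. It is proved that a causal model with gain $O(\sqrt{\log n\,\log(1/\varepsilon)})$ fits the data within error $\varepsilon$. A recurrent network with a spectrally constrained GroupSort cell does so with certified gain $O(\sqrt{\log n}\,\log(1/\varepsilon))$. Neither bound depends on the sequence length, the dimensions or the number of trajectories. Lower bounds show that $\sqrt{\log n}$ is the optimal order for both model classes at every fixed accuracy. For $1/n\le\varepsilon\le 1/2$, the first bound is optimal in both parameters up to a factor $O(\sqrt{\log\log n})$.

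## 1. Introduction

Networks with a prescribed Lipschitz constant are used in robust prediction, system identification and control. For static data, prescribing the constant costs nothing in expressive power. Every 1-Lipschitz map on a subset of Euclidean space has a 1-Lipschitz extension [6], and networks whose layers are all 1-Lipschitz can approximate this extension. Anil et al. [1] proved the latter for scalar GroupSort networks under mixed norm constraints. Murari et al. [10] proved it for vector-valued networks under spectral constraints.

A sequence model must also be causal, and Kirszbraun's extension may use future inputs. Extending the output at each of the $T$ time steps separately restores causality, but it only guarantees gain $\sqrt T$. Van Waarde and Sepulchre [12] fitted trajectories under incremental constraints by kernel methods. Several recurrent architectures guarantee a gain bound by construction [2, 11, 16]. Wang et al. [13, Proposition 2] showed that recurrent equilibrium networks approximate every contracting Lipschitz system, but their result does not control the gain of the approximant.

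Two questions therefore arise. How much gain does a causal model need to fit data that are consistent with gain one? How much does it need if the gain must be certified by its architecture? We determine the worst-case order for both questions at every fixed accuracy. Table 1 compares the results.

**Table 1.** Gain used to fit 1-Lipschitz data. Here $T$ is the sequence length, $\varepsilon$ is the error and $n$ is a covering number of the outputs.

| Method | Causal | Certified network | Gain |
|---|---|---|---|
| Kirszbraun [6], Murari et al. [10] | no | yes | $1$ |
| Wang et al. [13] (contracting targets) | yes | yes | not quantified |
| One extension per time step | yes | no | $\sqrt T$ |
| Theorem 3.3 | yes | no | $O(\sqrt{\log n\,\log(1/\varepsilon)})$ |
| Theorem 3.5 | yes | yes | $O(\sqrt{\log n}\,\log(1/\varepsilon))$ |

The nearest classical result is the extension theorem of Johnson and Lindenstrauss [5]. It extends a Hilbert-valued map from $n$ points of any metric space with loss $O(\sqrt{\log n})$, but it does not preserve causality.

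Our proofs use several known ideas. The redundancy bound for mixtures is standard [15]. Adding Gaussian noise to stabilize a predictor is randomized smoothing [3], and Lemma 3.1 is related in spirit to learning under targeted poisoning [4]. Gluing by distance to the data is Whitney's method, as used in [8]. Storage functions go back to Willems [14]. The lower bounds combine Littlestone's halving adversary [9] with an accumulation of oscillations over scales, as in Laakso [7].

### 1.1. Our contributions

(i) We construct a causal model whose gain depends only on the entropy of the outputs and the accuracy (Theorem 3.3). The set of inputs may be infinite.

(ii) We show that a time-invariant recurrent network with a 1-Lipschitz GroupSort cell attains the same dependence on the entropy (Theorem 3.5).

(iii) We prove lower bounds for all causal models (Theorems 4.1 and 4.2). They match both upper bounds at fixed accuracy, and they nearly match the first one as the accuracy varies (Corollary 4.3).

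Section 2 gives the definitions. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 states what remains open.

## 2. Background and preliminaries

### 2.1. Notation

Inputs belong to $\mathcal U=(\mathbb R^p)^T$ and outputs to $(\mathbb R^q)^T$. The Euclidean norm is $|\cdot|$. For a sequence $u$, put
$$\|u\|_t^2=\sum_{s\le t}|u_s|^2,\qquad \|u\|=\|u\|_T .$$
The output of a map $H$ at time $t$ is $H_t(u)$. Logarithms are natural unless a base is shown. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

### 2.2. Gain and admissible data

A map $H$ on $D\subseteq\mathcal U$ has *gain at most $L$* if
$$\|H(u)-H(v)\|_t\le L\|u-v\|_t\qquad\text{for all }u,v\in D,\ t\le T .$$
For $D=\mathcal U$, this holds exactly when $H$ is causal and $L$-Lipschitz. Such a map is called a *causal model*.

**Assumption 2.1.** We have $n\ge2$ and $0<\varepsilon\le1/2$. The set $D\subset\mathcal U$ is nonempty and bounded, and $G:D\to(\mathbb R^q)^T$ has gain at most $1$. The set $G(D)$ lies in the unit ball and is covered by $n$ balls of radius $\varepsilon/4$.

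The unit ball is a normalization, because scaling inputs and outputs together preserves gains. Thus $\varepsilon$ is a relative error. The covering condition holds whenever $|D|\le n$.

A model $H$ *fits* the data if $\|H(u)-G(u)\|\le\varepsilon$ for all $u\in D$. Let $\Lambda(n,\varepsilon)$ be the infimum of those $L$ such that all data satisfying Assumption 2.1, for any $p,q,T$, are fitted by a causal model with gain at most $L$.

### 2.3. GroupSort recurrent networks

A *spectrally constrained GroupSort network* alternates affine maps of spectral norm at most $1$ with the activation that sorts disjoint pairs of coordinates. It is 1-Lipschitz. We use the following result.

**Lemma 2.2** ([10, Theorem 3.1 and Corollary 4.1]). *Every 1-Lipschitz map from a compact subset of a Euclidean space into a Euclidean space is a uniform limit of spectrally constrained GroupSort networks.*

Given such a network $\Phi$, a fixed initial state $\xi_0$ and $\gamma>0$, consider the recurrent network
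$$(\xi_t,y_t)=\Phi(\xi_{t-1},\gamma u_t).\tag{2.1}$$
The differences between any two of its runs satisfy
$$|\Delta\xi_t|^2-|\Delta\xi_{t-1}|^2\le\gamma^2|\Delta u_t|^2-|\Delta y_t|^2 .$$
Summing over time shows that its gain is at most $\gamma$. We call $\gamma$ its *certified gain*. Define $\Lambda_{\rm net}(n,\varepsilon)$ in the same way as $\Lambda(n,\varepsilon)$, using the networks (2.1) and their certified gains. Then $\Lambda\le\Lambda_{\rm net}$.

## 3. Approximation analysis for causal models

We may take $q=1$ until the last step of the proof of Theorem 3.5. To see this, split each time step into $q$ steps that emit one output coordinate each. The first reads $u_t$ and the others read zero. Assumption 2.1 is preserved, and a model for the split data restricts to a model for the original data with the same bounds.

### 3.1. Nonparametric models

The first lemma assigns a radius to every coordinate of an output sequence. Sequences with nearby prefixes receive overlapping intervals, and the total squared radius of a sequence does not grow with $T$.

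**Lemma 3.1.** *Let $\mathcal Y\subset\mathbb R^T$ be nonempty with at most $n$ elements, and let $\sigma>0$. There are functions $c_t:\mathbb R^T\to[0,\infty)$ such that*
$$|y_t-y'_t|\le c_t(y)+c_t(y')\qquad\text{whenever }\|y-y'\|_t\le\sigma,$$
*and, for every $y$,*
$$\sum_t c_t(y)^2\le18\sigma^2\log n+9\operatorname{dist}(y,\mathcal Y)^2 .$$

*Proof.* Let $P_y=N(y,\sigma^2I)$, and let $Q$ be the uniform mixture of $P_{\bar y}$ over $\bar y\in\mathcal Y$. Write $Q_t(\cdot\mid z_{<t})$ for the conditional law of coordinate $t$ under $Q$. Set
$$\kappa_t(y)=\mathbb E_{z\sim P_y}\,\mathrm{KL}\big(N(y_t,\sigma^2)\,\|\,Q_t(\cdot\mid z_{<t})\big),\qquad c_t(y)^2=18\sigma^2\kappa_t(y).$$
For each $\bar y\in\mathcal Y$ we have $Q\ge P_{\bar y}/n$. The chain rule gives
$$\sum_t\kappa_t(y)=\mathrm{KL}(P_y\|Q)\le\log n+\frac{\|y-\bar y\|^2}{2\sigma^2},$$
which proves the second claim.

Now suppose that $\|y-y'\|_t\le\sigma$, and put $\Delta=|y_t-y'_t|\le\sigma$. Let $f,f'$ be the densities of $N(y_t,\sigma^2)$ and $N(y'_t,\sigma^2)$. Every density $\nu$ satisfies $\mathrm{KL}(f\|\nu)\ge\int(\sqrt f-\sqrt\nu)^2$, and likewise for $f'$. Hence
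$$\mathrm{KL}(f\|\nu)+\mathrm{KL}(f'\|\nu)\ge\frac12\int(\sqrt f-\sqrt{f'})^2=1-e^{-\Delta^2/(8\sigma^2)}\ge\frac{\Delta^2}{9\sigma^2}.$$
By Pinsker's inequality, the laws of $z_{<t}$ under $P_y$ and $P_{y'}$ are within total variation distance $1/2$. Their minimum therefore has mass at least $1/2$. Take $\nu=Q_t(\cdot\mid z_{<t})$ and integrate the last display against this minimum. We obtain $\kappa_t(y)+\kappa_t(y')\ge\Delta^2/(18\sigma^2)$, that is, $\Delta^2\le c_t(y)^2+c_t(y')^2$. ∎

We apply the lemma at several scales. Put
$$K=\lceil\log_2(1/\varepsilon)\rceil,\qquad \varepsilon_k=2^k\varepsilon,\qquad r_k=\frac{\varepsilon_k}{50\sqrt{\log n}} .$$
Let $\mathcal Y$ consist of the centers of the cover in Assumption 2.1. For $0\le k\le K$ and $u\in D$, let $c^k_t(u)$ be the radius $c_t(G(u))$ obtained with $\sigma=7r_k$. Since $G$ has gain at most $1$,
$$|G_t(u)-G_t(v)|\le c^k_t(u)+c^k_t(v)\qquad\text{if }u,v\in D,\ \|u-v\|_t\le7r_k .\tag{3.1}$$
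Since $18\cdot49/2500+9/16<0.96^2$,
$$\sum_t c^k_t(u)^2\le(0.96\,\varepsilon_k)^2 .\tag{3.2}$$

For $x\in\mathcal U$, define
$$\rho_t(x)=\inf_{u\in D}\|x-u\|_t,\qquad V_t(x,s)=\{u\in D:\|x-u\|_t<s\}.$$
When $\rho_t(x)<3r_k$, define also
$$\ell^k_t(x,s)=\sup_{v\in V_t(x,s)}\big(G_t(v)-c^k_t(v)\big),\qquad h^k_t(x)=\frac1{r_k}\int_{3r_k}^{4r_k}\ell^k_t(x,s)\,ds .$$
These quantities depend only on $x_1,\dots,x_t$. At the top scale, set $h^{K+1}_t=0$ and $c^{K+1}_t(u)=|G_t(u)|$. Then (3.2) holds for $k=K+1$ as well, because $\varepsilon_{K+1}\ge2$.

**Lemma 3.2.** *Let $0\le k\le K+1$ and $u\in D$. If $\|x-u\|_t<3r_k$ and $\|x'-u\|_t<3r_k$, then*
$$|h^k_t(x)-G_t(u)|\le c^k_t(u),\qquad |h^k_t(x)-h^k_t(x')|\le\frac{2c^k_t(u)}{r_k}\|x-x'\|_t .$$

*Proof.* The case $k=K+1$ is immediate. For $k\le K$, drop the indices and let $s\in[3r,4r]$. Then $u\in V(x,s)$, and every $v\in V(x,s)$ satisfies $\|u-v\|_t<7r$. By (3.1),
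$$G_t(u)-c(u)\le\ell(x,s)\le G_t(u)+c(u).$$
The same holds for $x'$. This proves the first claim. It also proves the second when $d=\|x-x'\|_t\ge r$.

If $d<r$, use $\ell(x,s)\le\ell(x',s+d)$ for $s\in[3r,4r-d]$. This gives
$$r\big(h(x)-h(x')\big)\le\int_{4r-d}^{4r}\ell(x,s)\,ds-\int_{3r}^{3r+d}\ell(x',s)\,ds\le2c(u)\,d .$$
Exchanging $x$ and $x'$ completes the proof. ∎

**Theorem 3.3** (Gain bound for causal models). *Under Assumption 2.1, the data are fitted by a causal model with gain at most*
$$450\sqrt{(K+1)\log n}\ \lesssim\ \sqrt{\log n\,\log(1/\varepsilon)} .$$

The model uses the scale that matches its current distance to the data. Lemma 3.2 allows any nearby data point to bound the slope. Prefix distances are nondecreasing, so a single data point serves for the whole period spent at one scale.

*Proof.* Define the closed sets
$$A^0_t=\{\rho_t\le r_1\},\qquad A^k_t=\{r_k\le\rho_t\le r_{k+1}\}\quad(1\le k\le K),\qquad A^{K+1}_t=\{\rho_t\ge r_{K+1}\}.$$
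Set $H_t=0$ on $A^{K+1}_t$. On $A^k_t$ with $k\le K$, set
$$H_t=\chi h^k_t+(1-\chi)h^{k+1}_t,\qquad \chi=\min\{1,\,2-\rho_t/r_k\}.$$
The definitions agree on overlaps, and $H$ is causal. On $D$ we have $H=h^0$, so Lemma 3.2 and (3.2) give
$$\|h^0(u)-G(u)\|\le0.96\,\varepsilon\qquad(u\in D).\tag{3.3}$$

Write $w^k_t=c^k_t+c^{k+1}_t$. By (3.2),
$$\sum_t w^k_t(u)^2\le9\varepsilon_k^2 .\tag{3.4}$$
Suppose that $x,x'\in A^k_t$ are both at $\|\cdot\|_t$-distance less than $3r_k$ from some $u\in D$. The function $\chi$ is $1/r_k$-Lipschitz, and $|h^k_t(x)-h^{k+1}_t(x)|\le w^k_t(u)$. Lemma 3.2 therefore yields
$$|H_t(x)-H_t(x')|\le\frac{3w^k_t(u)}{r_k}\|x-x'\| .\tag{3.5}$$

Fix $x$. For each $k\le K$ such that $x\in A^k_t$ for some $t$, let $t_k$ be the last such time. Choose $u^k\in D$ with $\|x-u^k\|_{t_k}<3r_k$. The same inequality then holds at all earlier times.

If $x'$ is close enough to $x$, these strict inequalities also hold for $x'$. Moreover, each of the finitely many closed sets $A^k_t$ that contains $x'$ then contains $x$. So at each time, either both outputs vanish or (3.5) applies with $u=u^k$ for some $k$. By (3.4),
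$$\|H(x)-H(x')\|^2\le\sum_{k=0}^K\frac{81\varepsilon_k^2}{r_k^2}\|x-x'\|^2=450^2(K+1)(\log n)\|x-x'\|^2 .$$
This bounds the pointwise Lipschitz constant of $H$ at every $x$. Since $\mathcal U$ is convex, the bound holds globally. ∎

For discrete inputs, such as token sequences, the fit can be made exact.

**Corollary 3.4.** *Let $G$ have gain at most $1$ on a nonempty bounded set $D$ and take at most $n\ge2$ values, all in the unit ball. Suppose that each prefix distance between points of $D$ is either $0$ or at least $\eta>0$. Then $G$ extends to a causal model with gain $\lesssim\sqrt{\log n\,\log(2+1/\eta)}$.*

*Proof.* Take $\varepsilon=\min\{1/2,\eta\}$. Then $7r_0<\eta$, so (3.1) holds for $k=0$ with $c^0_t=0$. With this choice, Lemma 3.2 gives $h^0=G$ on $D$. The rest of the proof is unchanged. ∎

### 3.2. Parametric models (GroupSort recurrent networks)

Theorem 3.3 does not supply a network of the form (2.1). Such a network needs Euclidean states whose distances pay for every difference in the outputs.

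**Theorem 3.5** (Certified gain bound for GroupSort recurrent networks). *Under Assumption 2.1, the data are fitted by a network (2.1) with certified gain*
$$\gamma=9600\,(K+1)\sqrt{\log n}\ \lesssim\ \sqrt{\log n}\,\log(1/\varepsilon).$$

*Sketch of proof.* The state stores Gaussian kernel features of the input prefix, and it shortens them whenever an output is emitted. Uneven shortening can move nearby states apart. A second copy of the features pays for this error, a third pays for the error of the second, and so on. The total cost is a convergent series. The following lemma makes this precise.

**Lemma 3.6.** *Let $r,S>0$, and let $g_t:D\to[0,\infty)$ satisfy $\sum_t g_t(u)\le S$ for every $u\in D$. Put $\mu_t(x,s)=\inf_{u\in V_t(x,s)}g_t(u)$. There are maps $\phi_t$ from $D$ into Hilbert spaces, with $\phi_0$ constant, such that for all $x,x'\in D$,*
$$|\phi_t(x)-\phi_t(x')|^2-|\phi_{t-1}(x)-\phi_{t-1}(x')|^2\le\frac{2048S}{r^2}|x_t-x'_t|^2-\big(\mu_t(x,r)+\mu_t(x',r)\big)\delta_t^2,$$
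*where $\delta_t=\min\{1,\|x-x'\|_t/r\}$.*

*Proof.* For $j\ge0$, let $g^j_t(x)$ be the average of $\mu_t(x,s)$ over $s\in[2^{-j-1}r,2^{-j}r]$. Since $\mu_t(x,s)$ is nonincreasing in $s$,
$$\mu_t(x,r)\le g^j_t(x)\le\mu_t(x,2^{-j-1}r)\le g^{j+1}_t(x)\le g_t(x).$$
Fix $x,x'\in D$ and put $b^j_t=(g^j_t(x)+g^j_t(x'))/S$. Then $\sum_t b^j_t\le2$. We first show that
$$|g^j_t(x)-g^j_t(x')|\le2^{j+1}\delta_t\,S\,b^{j+1}_t .\tag{3.6}$$
This is clear if $d=\|x-x'\|_t\ge r$. Otherwise, put $a=2^{-j-1}r$. Since $\mu_t(x',s)\ge\mu_t(x,s+d)$,
$$a\big(g^j_t(x)-g^j_t(x')\big)\le\int_a^{2a}\big(\mu_t(x,s)-\mu_t(x,s+d)\big)\,ds\le d\,\mu_t(x,a)\le d\,g^{j+1}_t(x).$$
By symmetry, (3.6) follows.

The Gaussian kernel is positive semidefinite. Hence there are unit vectors $\psi_t(u)$, $u\in D$, with
$$\langle\psi_t(u),\psi_t(v)\rangle=\exp(-\|u-v\|_t^2/r^2).$$
The quantity $\omega_t=|\psi_t(x)-\psi_t(x')|^2$ satisfies
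$$\omega_t\ge\delta_t^2,\qquad 0\le\omega_t-\omega_{t-1}\le2|x_t-x'_t|^2/r^2 .$$
Set $\theta_j=4^{-j-4}$ and
$$R^j_t(u)=1-\frac{\theta_j}S\sum_{s\le t}g^j_s(u)\in[1/2,1].$$
For fixed $j$, abbreviate $R_t=R^j_t(x)$ and $R'_t=R^j_t(x')$. Then
$$E^j_t:=|R_t\psi_t(x)-R'_t\psi_t(x')|^2=(R_t-R'_t)^2+R_tR'_t\,\omega_t .$$

By (3.6), the difference $R_t-R'_t$ changes at step $t$ by at most $2^{j+1}\theta_j\delta_tb^{j+1}_t$. Since $\delta_t$ is nondecreasing, the absolute value of this difference at times $t-1$ and $t$ is at most $2^{j+2}\theta_j\delta_t$. Therefore
$$(R_t-R'_t)^2-(R_{t-1}-R'_{t-1})^2\le16\cdot4^j\theta_j^2\,b^{j+1}_t\delta_t^2 .$$
We also have
$$R_{t-1}R'_{t-1}-R_tR'_t=R'_{t-1}(R_{t-1}-R_t)+R_t(R'_{t-1}-R'_t)\ge\tfrac12\theta_jb^j_t .$$
Combining these estimates and substituting the value of $\theta_j$ gives
$$2^{-j}(E^j_t-E^j_{t-1})\le\frac{2^{1-j}}{r^2}|x_t-x'_t|^2-\frac{\delta_t^2}{512}\Big(8^{-j}b^j_t-8^{-j-1}b^{j+1}_t\Big).$$
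Sum over $j\ge0$. The terms in parentheses telescope to $b^0_t$, because $b^j_t\le2$. Moreover, $Sb^0_t\ge\mu_t(x,r)+\mu_t(x',r)$. The lemma follows with
$$\phi_t(u)=\sqrt{512S}\ \bigoplus_{j\ge0}2^{-j/2}R^j_t(u)\,\psi_t(u).\qquad∎$$

*Proof of Theorem 3.5.* On $D$ we have $h^0=\sum_{k=0}^K f^k$, where $f^k=h^k-h^{k+1}$.

Fix $k$, and let $x,x'\in D$ and $u\in V_t(x,r_k)$. Lemma 3.2 gives $|f^k_t(x)|\le w^k_t(u)$. If $\|x-x'\|_t\le r_k$, it also gives
$$|f^k_t(x)-f^k_t(x')|\le2w^k_t(u)\|x-x'\|_t/r_k .$$
Use the notation of Lemma 3.6 with $g_t=2(w^k_t)^2$ and $r=r_k$. Take the infimum over $u$, and do the same with $x$ and $x'$ exchanged. For both near and distant pairs we obtain
$$|f^k_t(x)-f^k_t(x')|^2\le\big(\mu_t(x,r_k)+\mu_t(x',r_k)\big)\delta_t^2 .$$
By (3.4), we may take $S=18\varepsilon_k^2$. Then $2048S/r_k^2=9600^2\log n$. Let $\phi^k_t$ be the maps given by Lemma 3.6, and put
$$\zeta_t=\sqrt{K+1}\ \bigoplus_{k=0}^K\phi^k_t .$$
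Write $\Delta$ for the difference between the values at $x$ and $x'$. Since $|\Delta h^0_t|^2\le(K+1)\sum_k|\Delta f^k_t|^2$, we have
$$|\Delta\zeta_t|^2+|\Delta h^0_t|^2\le|\Delta\zeta_{t-1}|^2+\gamma^2|\Delta x_t|^2\qquad\text{on }D.\tag{3.7}$$
If the time steps were split, sum (3.7) over each group of $q$ steps. This gives (3.7) for the original data.

It remains to construct one cell that works at all times. Let $D_0\subseteq D$ be a finite $\eta$-net. The vectors $\zeta_t(u)$, $u\in D_0$, can be placed isometrically in a common Euclidean space. Add a clock coordinate by setting $\xi_t(u)=(\zeta_t(u),2^{-t}C)$, and consider the assignment
$$(\xi_{t-1}(u),\gamma u_t)\longmapsto(\xi_t(u),h^0_t(u)),\qquad u\in D_0,\ 1\le t\le T .$$
It does not increase distances between points with the same $t$, by (3.7). For points with different $t$, it halves the difference of the clocks, and this difference dominates all other coordinates when $C$ is large. It is therefore a well-defined 1-Lipschitz map on a finite set.

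By Lemma 2.2, some spectrally constrained GroupSort network $\Phi$ approximates this map within $\eta$. Run (2.1) from the common initial state $\xi_0$. Since $\Phi$ is 1-Lipschitz, the state and output errors at time $t$ are at most $t\eta$ for inputs in $D_0$. The network is $\gamma$-Lipschitz and $G$ is 1-Lipschitz. By (3.3), the error on $D$ is thus at most
$$0.96\,\varepsilon+(T^{3/2}+\gamma+1)\eta,$$
which is less than $\varepsilon$ for small $\eta$. ∎

The theorem applies in particular to a causal 1-Lipschitz system restricted to a bounded set of inputs. We record two cases with infinitely many trajectories allowed.

**Corollary 3.7.** *Let $0<\varepsilon\le1/2$. Let $G$ have gain at most $1$ on a nonempty bounded set $D$, with outputs in the unit ball.*

*(a) If every output has at most $s$ nonzero entries, where $1\le s\le qT$, then a certified gain $\lesssim\sqrt{s\log(9qT/\varepsilon)}\,\log(1/\varepsilon)$ suffices.*

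*(b) Suppose that every output has the form $y_t=f(t/T)/\sqrt T$ for some 1-Lipschitz $f:[0,1]\to[-1,1]$. Then a certified gain $\lesssim\varepsilon^{-1/2}\log(1/\varepsilon)$ suffices, for every $T$.*

*Proof.* In (a), a volume estimate on each support gives a cover of size at most $(qT)^s(1+8/\varepsilon)^s$. In (b), the functions $f$ have a uniform $\varepsilon/4$-cover of size $e^{O(1/\varepsilon)}$. Apply Theorem 3.5. ∎

## 4. Lower bounds

Both bounds below hold for all causal models, so they also hold for recurrent networks.

### 4.1. Dependence on the entropy

**Theorem 4.1.** *For $n\ge2$ and $0<\varepsilon\le1/2$, we have $\Lambda(n,\varepsilon)\ge\sqrt{\lfloor\log_2n\rfloor/8}$. At most $n$ trajectories are needed.*

*Proof.* Let $T=m=\lfloor\log_2n\rfloor$. Take orthonormal vectors $e_j$ indexed by $j\in\{\pm1\}^m$, and a unit vector $e$. Define
$$u^j_1=\sqrt{2/m}\,e_j,\qquad u^j_t=j_{t-1}e\quad(t\ge2),\qquad G_t(u^j)=j_t/\sqrt m .$$
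Suppose that $j$ and $j'$ first differ at position $t$. Their outputs agree before time $t$. At time $t$, both prefix distances equal $2/\sqrt m$. Afterwards the input distance is at least $2$, and the output distance is at most $2$. Thus Assumption 2.1 holds.

Let $H$ fit the data with gain $L$, and let $v^j$ be $u^j$ with its first input replaced by zero. The value $H_t(v^j)$ depends only on $j_1,\dots,j_{t-1}$. We can therefore choose the signs successively so that $j_tH_t(v^j)\le0$ for all $t$. For this $j$,
$$1\le\|H(v^j)-G(u^j)\|\le L\sqrt{2/m}+\varepsilon .$$
Hence $L\ge\sqrt{m/8}$. ∎

### 4.2. Dependence on the accuracy

**Theorem 4.2.** *Let $m,N\ge1$ be integers and $M=\lceil2\sqrt{mN}\rceil$. If $n\ge N2^m$ and $0<\varepsilon\le M^{1-N}/8$, then*
$$\Lambda(n,\varepsilon)\ge\sqrt{mN}/8 .$$

The proof repeats the preceding obstruction at $N$ scales along a random line. Each scale contributes order $m$ to the mean squared slope on that line.

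*Proof.* **The data.** Put
$$a_k=M^k,\qquad A=a_N\sqrt m,\qquad J=\{\pm1\}^{N\times m},\qquad Z=\{1,\dots,8a_N\}^J .$$
Let $e_j$, $j\in J$, be the standard basis of $\mathbb R^J$, and let $j_k$ be row $k$ of $j$. The time steps are the pairs $(k,i)$ with $1\le k\le N$ and $1\le i\le m+1$, in lexicographic order. The input has five orthogonal channels, called position, residue, sign, offset and flag.

For $s\in[0,2a_N]$, $z\in Z$ and $j\in J$, define a probe input $v(s,z,j)$ with the following entries, and zeros elsewhere:

- position $z+se_j$ at step $(1,1)$;
- residue $A\,(z\bmod 2a_k)$, taken coordinatewise, at each step $(k,1)$;
- sign $Aj_{k,i}$ at each step $(k,i+1)$ with $1\le i\le m$.

A *trajectory of level $k$* starts from a probe in which $s$ is an odd multiple of $a_k$. We add the offset $a_{k-1}\sqrt m$ at step $(1,1)$ and the flag $A$ at step $(k,m+1)$. Its output is $a_kj_{k,i}/2$ at step $(k,i)$ for $i\le m$, and zero elsewhere. The data consist of all trajectories of levels $1,\dots,N$. They have $N2^m$ distinct outputs, each of norm at most $A/2$.

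**The data have gain at most one.** Once two input prefixes are at distance $A$, nothing further needs to be checked.

Consider levels $k<k'$. Before step $(k,m+1)$, the output distance is at most $a_k\sqrt m/2$. This is at most the difference $(a_{k'-1}-a_{k-1})\sqrt m$ of the offsets. At that step the flags differ by $A$.

Now consider two trajectories of level $k$, with parameters $(s,z,j)$ and $(s',z',j')$. If $z\not\equiv z'\pmod{2a_k}$, their residues differ by at least $A$ at step $(k,1)$, and all earlier outputs vanish. If $j_k=j'_k$, their outputs are equal.

In the remaining case, let $i$ be the first index at which $j_k$ and $j'_k$ differ. The outputs first differ at step $(k,i)$, by $a_k$. Coordinate $j$ of the two positions differs by an odd multiple of $a_k$, so the input distance is already at least $a_k$. At the next step the signs differ by $2A$.

After dividing inputs and outputs by $A/2$, Assumption 2.1 holds. We keep the original units, in which the allowed error is $\varepsilon A/2\le a_1\sqrt m/16$.

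**The slope of a fitting model.** Suppose that a causal model $H$ fits the data with gain $L<\sqrt{mN}/8$. Then $L\le M/16$. Draw $z$ and $j$ independently and uniformly. Let $F_k(s)\in\mathbb R^m$ collect the outputs of $H(v(s,z,j))$ at steps $(k,1),\dots,(k,m)$. The map $s\mapsto(F_1(s),\dots,F_N(s))$ is $L$-Lipschitz.

Let $s$ be an odd multiple of $a_k$. Up to step $(k,m)$, the probe differs from a trajectory of level $k$ only in the offset. Hence
$$|F_k(s)-a_kj_k/2|\le a_1\sqrt m/16+La_{k-1}\sqrt m\le a_k\sqrt m/8 .\tag{4.1}$$

Let $s$ instead be an even multiple of $a_k$. The first $k$ residues are then determined by the position $z+se_j$. So the output at step $(k,i)$ is a fixed function of the position and of the signs preceding $j_{k,i}$.

If the position were $z$, this output would be independent of $j_{k,i}$. Their product would then be nonpositive with probability at least $1/2$. The laws of $(z+se_j,j)$ and $(z,j)$ are within total variation distance $s/(8a_N)\le1/4$. The actual probability is therefore at least $1/4$, and
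$$\mathbb E\,|F_k(s)-a_kj_k/2|^2\ge a_k^2m/16 .\tag{4.2}$$

By (4.1), (4.2) and the triangle inequality in $L^2$, consecutive multiples $s$ and $s+a_k$ of $a_k$ satisfy
$$\mathbb E\,|F_k(s+a_k)-F_k(s)|^2\ge a_k^2m/64 .$$
Applying the Cauchy–Schwarz inequality on each such interval gives
$$\frac1{2a_N}\,\mathbb E\int_0^{2a_N}|F_k'(s)|^2\,ds\ge\frac m{64}.$$
Summing over $k$ yields $L^2\ge mN/64$, a contradiction. ∎

**Corollary 4.3.** *For each fixed $\varepsilon\in(0,1/2]$, both $\Lambda(n,\varepsilon)$ and $\Lambda_{\rm net}(n,\varepsilon)$ are $\Theta(\sqrt{\log n})$. For $1/n\le\varepsilon\le1/2$,*
$$\sqrt{\frac{\log n\,\log(1/\varepsilon)}{\log\log(4n)}}\ \lesssim\ \Lambda(n,\varepsilon)\ \lesssim\ \sqrt{\log n\,\log(1/\varepsilon)} .$$

*Proof.* The first claim and the upper bound follow from Theorems 3.3, 3.5 and 4.1. For the lower bound, put $\alpha=\log_2n$ and $\beta=\log_2(1/\varepsilon)\le\alpha$. If $\beta<6$, use Theorem 4.1. Otherwise take
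$$m=\lfloor\alpha/2\rfloor,\qquad N=\left\lceil\frac{\beta}{2\log_2(3\alpha)}\right\rceil .$$
Then $N\le\alpha\le2^{\alpha/2}$, so $N2^m\le n$. Also $M\le3\alpha$, so $8M^{N-1}\le2^{3+\beta/2}\le1/\varepsilon$. Theorem 4.2 gives the claim. ∎

**Remark 4.4.** Take $m=1$ and $N=\lfloor n/2\rfloor$ in Theorem 4.2. Exact interpolation of data with only $n$ distinct outputs can then require gain of order $\sqrt n$. The dependence on accuracy in Theorem 3.3 therefore cannot be dropped, and neither can the separation condition in Corollary 3.4.

## 5. Conclusion

At every fixed relative accuracy, the worst-case gain needed to fit causally consistent data has the order of the square root of the entropy of the outputs. In particular, it is $\Theta(\sqrt{\log n})$ for $n$ trajectories of any length. Recurrent networks with spectrally constrained GroupSort cells attain this order.

Some finer questions are not settled here. As the accuracy varies, the bounds in Corollary 4.3 differ by a factor $\sqrt{\log\log n}$, and the network bound has a further factor $\sqrt{\log(1/\varepsilon)}$. The data in Theorem 4.2 have far more inputs than outputs, so we do not determine the cost of exactly interpolating $n$ arbitrary trajectories. Finally, Theorem 3.5 gives no bound on the size of the network.
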